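\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\absnorm}[1]{\bigl\|\,|#1|\,\bigr\|}

\title{Randomized Cut Queries in Additive Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparsifier of low arboricity gives a $(1\pm\epsilon)$-estimate of the boundary of $k$ vertices in time $O(k/\epsilon^2)$. We show that randomized queries can turn this product into a sum. Any weighted undirected graph on $n$ vertices can be preprocessed in polynomial time into $O(n\log^2 n/\epsilon^2)$ words, after which such a query is answered with probability $9/10$ in $O(k+\epsilon^{-2}\log^4(1/\epsilon))$ operations on a real RAM. This query time depends on neither $n$ nor the weights. The same bound holds for the Laplacian quadratic form of any vector with $k$ nonzero entries.
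\end{abstract}

\section{Introduction}

Let $G=(V,E,c)$ be an undirected graph with $n$ vertices and positive conductances. A \textbf{spectral sparsifier} of $G$, in the sense of Spielman and Teng \cite{ST}, is a sparse graph that preserves the energy
\begin{equation}
\En(x)=x^TL_Gx=\sum_{e=(u,v)\in E}c_e(x_u-x_v)^2
\end{equation}
of every vector $x$ up to a factor of $1\pm\epsilon$. When $x$ is the indicator of a set $S$, its energy is the weight of the boundary of $S$.

Batson, Spielman, and Srivastava proved in \cite{BSS} that $O(n/\epsilon^2)$ edges suffice. Chu, Cohen, Pachocki, and Peng proved in \cite{CCPP} that the edges can be chosen to form $O(1/\epsilon^2)$ forests. With their query procedure, this estimates the boundary of $k$ vertices in time $O(k/\epsilon^2)$. The randomized sketches of Andoni et al.\ \cite{ACKQWZ} and of Jambulapati and Sidford \cite{JS} lower the space to $\widetilde O(n/\epsilon)$. Their queries go through the samples stored at the queried vertices, so they too pay for the accuracy once per vertex. Looking up all pairs inside $S$ gives the exact answer in time $O(k^2)$.

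We ask whether every queried vertex has to pay for the accuracy. Our main result, Theorem \ref{main}, is that it does not. After polynomial preprocessing, the energy of any vector with $k$ nonzero entries can be estimated within $1\pm\epsilon$, with probability $9/10$, in time
\begin{equation}
O\left(k+\frac{\log^4(1/\epsilon)}{\epsilon^2}\right).
\end{equation}
For $k\ge\epsilon^{-2}\log^4(1/\epsilon)$ this is $O(k)$, the time needed to read the query. Compared with \cite{CCPP}, the price is a chance of failure and a factor of $\log^2n$ in space. All random choices are made at query time, so queries may depend on earlier answers. With polynomial space, time $O(k)$ buys relative error $O(\log^2k/\sqrt k)$, where the bound of \cite{CCPP} gives constant error.

We use a constant arboricity sparsifier $H$ only to locate the energy. A query samples an edge of $H$ in proportion to its energy, and then samples an edge of $G$ whose flow is routed through it. Localization of electrical flows \cite{SRS,GNS} bounds the variance of this procedure in terms of $\log n$. To replace $n$ by $k$, we construct a partition of unity with small supports whose cost is small for all sparse vectors at once.

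The method also applies to balanced directed graphs, and to sets that change one vertex at a time. We do not prove that the $\epsilon^{-2}$ term is necessary. We do show that lowering its exponent would give a sublinear query time for a near neighbor problem with polynomially small correlation.

\section{Preliminaries}

\subsection{Gradients and the Query Model}

Graphs may have parallel edges, and each edge has a fixed orientation. The gradient $\nabla_G$ is the matrix with $(\nabla_Gx)_e=\sqrt{c_e}(x_u-x_v)$ for $e=(u,v)$. Thus $L_G=\nabla_G^T\nabla_G$. We write $L^+$ for the pseudoinverse, $|M|$ for the entrywise absolute value, and $\|\cdot\|$ for the Euclidean and operator norms. A vector is \textbf{$k$-sparse} if it has at most $k$ nonzero entries. Logarithms written $\log$ have base $2$.

We assume that $G$ is connected and $n\ge2$. For a disconnected graph, apply Lemmas \ref{skeleton} and \ref{routing} to each component that has an edge, and take direct sums. The arguments after Lemma \ref{routing} do not use connectivity.

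We work on a real RAM. A word holds a real number or an index. Arithmetic, square roots, comparisons, and drawing a uniform index or a uniform number in $[0,1]$ take unit time. Conductances are rational, and polynomial time means polynomial in the bit length of $G$. A query is a list of the nonzero entries of $x$. We copy it into a scratch array of zeros, which we clean afterwards, so any $x_u$ can be read in constant time.

An \textbf{alias table} for $N$ weighted items is built in time and space $O(N)$, and samples an item in proportion to its weight in time $O(1)$ \cite{Vose}.

\subsection{Sparsifiers and Treelike Orderings}

\begin{theorem}[\cite{BSS}]\label{bss}
Given linear forms $\phi_i$ on $\mathbb R^N$ and $0<\delta<1$, one can find in deterministic polynomial time weights $s_i\ge0$, of which $O(N/\delta^2)$ are nonzero, such that
$(1-\delta)\sum_i\phi_i^2\le\sum_is_i\phi_i^2\le(1+\delta)\sum_i\phi_i^2$
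on all of $\mathbb R^N$.
\end{theorem}

\begin{definition}[\cite{CCPP}]
An ordering of the vertices is \textbf{$d$-treelike} if each vertex has at most $d$ later neighbors.
\end{definition}

\begin{lemma}\label{skeleton}
There is an absolute constant $d$ for which one can find, in deterministic polynomial time, a graph $H$ on $V$ with $L_G\preceq L_H\preceq2L_G$, together with a $d$-treelike ordering of $H$.
\end{lemma}

\begin{proof}
Existence is the main result of \cite{CCPP}. For the running time we use the algorithm of Ezeunala and Jiang \cite[Theorem 1.1]{EJ}. Given rational symmetric matrices $A_i$ of rank at most one, it finds in deterministic polynomial time signs with $\|\sum_i\pm A_i\|=O(\|\sum_iA_i^2\|^{1/2})$.

Let $L_e$ be the Laplacian of the edge $e$, with the row and column of one fixed vertex deleted. Choose a rational invertible $R$ so that the matrices $A_e=R^TL_eR$ have a sum with spectrum in $[1,2]$. Let $j_0$ be a large constant, and choose $j_1\ge j_0$, polynomially bounded, so that all traces exceed $2^{-j_1-1}$. For $j=j_1,\dots,j_0$, sign the current matrices of trace at most $2^{-j}$, double those with a plus sign, and delete those with a minus sign. After this step all surviving traces exceed $2^{-j}$.

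While the sum has norm at most $3$, step $j$ changes it by $O(2^{-j/2})$. So for large enough $j_0$ the total change is at most $1/3$. Scaling the resulting graph by $3/2$ gives $H$. Each of its edges has conductance times effective resistance at least $2^{-j_0}/3$. These quantities sum to at most $|U|-1$ inside any nonempty vertex set $U$ \cite[Lemma 3.3]{CCPP}. Repeatedly removing a vertex of minimum degree therefore gives the ordering.
\end{proof}

We fix this $H$, merge its parallel edges, and call its conductances $h_f$. Each edge $f=(u,v)$ is oriented from its earlier endpoint $u$, the \textbf{tail}, to its later endpoint $v$, the \textbf{head}. A vertex is the tail of at most $d$ edges.

\section{The Main Result}

We need four lemmas. Schild, Rao, and Srivastava proved in \cite{SRS} that $\absnorm{\nabla_GL_G^+\nabla_G^T}=O(\log^2n)$. Gurel-Gurevich, Nachmias, and Sachdeva \cite{GNS} improved this to $O(\log n)$ using the entropy of the heat flow. Their argument extends to two graphs, and we give it in full.

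\begin{lemma}\label{localization}
Let $G'$ and $H'$ be graphs on the same $N\ge2$ vertices, with $H'$ connected and $L_{G'}\preceq L_{H'}$. Then $M=\nabla_{G'}L_{H'}^+\nabla_{H'}^T$ satisfies
\[
\nabla_{G'}=M\nabla_{H'}\qquad\text{and}\qquad\absnorm{M}\le4\ln N.
\]
\end{lemma}

\begin{proof}
Write $L=L_{H'}$. The identity holds because $L^+Lx-x$ is constant. Loops give zero rows and columns of $M$, so we discard them. It suffices to bound $y^T|M|z$ for unit vectors $y,z$ with positive entries. Put
\[
\mu_u=\sum_{e\in E(G'),\,e\ni u}y_e^2+\sum_{f\in E(H'),\,f\ni u}z_f^2 .
\]
Then $\mu>0$ and $\sum_u\mu_u=4$. Let $D=\operatorname{diag}(\mu)$, let $P_t=e^{-tD^{-1}L}$, and let $p_t^v$ be column $v$ of $P_t$. This vector starts as the indicator of $v$, is positive for $t>0$, and tends to the constant $\mu_v/4$. It always satisfies $\langle\mu,p_t^v\rangle=\mu_v$. Since $P_{2t}D^{-1}=P_tD^{-1}P_t^T$, for $\alpha,\beta\perp\one$ we have
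\begin{equation}\label{heat}
\alpha^TL^+\beta=\int_0^\infty\alpha^TP_tD^{-1}\beta\,dt
=2\int_0^\infty\sum_v\frac{\langle\alpha,p_t^v\rangle\langle\beta,p_t^v\rangle}{\mu_v}\,dt .
\end{equation}

For $p\ge0$, factor $p_u-p_w=(\sqrt{p_u}+\sqrt{p_w})(\sqrt{p_u}-\sqrt{p_w})$. Cauchy--Schwarz and $L_{G'}\preceq L$ give
\[
\langle y,|\nabla_{G'}p|\rangle^2\le2\langle\mu,p\rangle\,\|\nabla_{G'}\sqrt p\|^2
\le2\langle\mu,p\rangle\,\|\nabla_{H'}\sqrt p\|^2 .
\]
The same bound holds for $\langle z,|\nabla_{H'}p|\rangle^2$. Applying Equation \ref{heat} to each entry of $M$, we obtain
\[
y^T|M|z\le\sum_v\int_0^\infty4\,\bigl\|\nabla_{H'}\sqrt{p_t^v}\bigr\|^2\,dt .
\]
Because $4(\sqrt a-\sqrt b)^2\le(a-b)(\ln a-\ln b)$, the integrand is at most
\[
\langle Lp_t^v,\ln p_t^v\rangle=-\frac d{dt}\sum_u\mu_u\,p_t^v(u)\ln p_t^v(u).
\]
This integrates to $\mu_v\ln(4/\mu_v)$, and the sum over $v$ is at most $4\ln N$.
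\end{proof}

The next lemma lets us apply this bound to small pieces of the graph, although the support of the query is not known in advance. Its semidefinite program is in the spirit of the spectral profile relaxation of \cite{RST}. The rounding by logarithmic powers is a device from Lipschitz extension \cite{JLS}.

\begin{lemma}\label{partition}
Let $2\le K<n$. In deterministic polynomial time one can find nonnegative functions $(\chi_i)_{i\in V}$ on $V$, each supported on at most $4K$ vertices, with the following properties. Each $\chi(u)=(\chi_i(u))_i$ is a unit vector, and every $K$-sparse $x$ satisfies
\begin{equation}\label{cheap}
\sum_{f=(u,v)\in E(H)}h_f\,\|\chi(u)-\chi(v)\|^2\,(x_u^2+x_v^2)\le O(\log^2K)\;x^TL_Hx .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal X$ be the compact convex set of positive semidefinite $V\times V$ matrices with unit diagonal and with $\sum_vX_{uv}^2\le K$ for every $u$. Let $X$ minimize
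\[
F(X)=\sum_{f=(u,v)}h_f(2-2X_{uv})
\]
over $\mathcal X$. Given a $K$-sparse $x$ and $t\ge0$, rescale $X+txx^T$ to have unit diagonal:
\[
X(t)_{uv}=\frac{X_{uv}+tx_ux_v}{\sqrt{(1+tx_u^2)(1+tx_v^2)}} .
\]
By Cauchy--Schwarz,
\[
\frac{(X_{uv}+tx_ux_v)^2}{1+tx_v^2}\le X_{uv}^2+tx_u^2\cdot\one[x_v\ne0].
\]
The right side sums over $v$ to at most $K(1+tx_u^2)$, so $X(t)\in\mathcal X$. Differentiating at $t=0$ gives
\[
\frac d{dt}F(X(t))\Big|_{t=0}=x^TL_Hx-Q(x),\qquad
Q(x):=\sum_{f=(u,v)}h_f(1-X_{uv})(x_u^2+x_v^2).
\]
Optimality therefore gives $Q(x)\le x^TL_Hx$ for all $K$-sparse $x$.

An approximate minimizer is enough. Suppose $X\in\mathcal X$ is optimal up to an additive $\zeta$, and scale $x$ so that $\|x\|_\infty=1$. The second derivative of $X(t)_{uv}$ on $[0,1]$ is bounded by an absolute constant. Hence, for $0<t\le1$,
\[
Q(x)\le x^TL_Hx+\zeta/t+O(t)\sum_fh_f .
\]
Since $K<n$, some entry of $x$ is zero, and so $x^TL_Hx\ge h_{\min}/n$. Take $t$ to be a small constant times $h_{\min}/(n\sum_fh_f)$, and take $\zeta=th_{\min}/(2n)$. Then
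\begin{equation}\label{Qbound}
Q(x)\le2\,x^TL_Hx .
\end{equation}
Among symmetric matrices with unit diagonal, $\mathcal X$ contains the Frobenius ball of radius $1$ around the identity. So the ellipsoid method \cite{GLS} finds such an $X$ in polynomial time.

It remains to round. Write $X_{uv}=\langle\xi_u,\xi_v\rangle$ for unit vectors $\xi_u$, let $r=\lceil\log(4K)\rceil$, and set
\[
s_i(u)=\max(2X_{ui}-1,0),\qquad\psi_i(u)=s_i(u)^r,\qquad\chi(u)=\frac{\psi(u)}{\|\psi(u)\|}.
\]
We have $s_u(u)=1$, so $\|\psi(u)\|\ge1$. Each row and column of $X$ has at most $4K$ entries above $1/2$, which gives the bound on supports. Separating the indices with $s_i(u)\ge1/2$ from the others gives
\[
\sum_is_i(u)^{2r-2}\le4\|\psi(u)\|^2+4K\cdot4^{1-r}\le5\|\psi(u)\|^2 .
\]
Suppose $\|\psi(u)\|\ge\|\psi(v)\|$. Since $|s_i(u)-s_i(v)|\le2\|\xi_u-\xi_v\|$, the mean value theorem gives
\begin{align*}
\|\psi(u)-\psi(v)\|^2&\le4r^2\|\xi_u-\xi_v\|^2\sum_i\bigl(s_i(u)^{2r-2}+s_i(v)^{2r-2}\bigr)\\
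&\le40r^2\|\xi_u-\xi_v\|^2\,\|\psi(u)\|^2 .
\end{align*}
Also $\|\chi(u)-\chi(v)\|\le2\|\psi(u)-\psi(v)\|/\|\psi(u)\|$. Thus $\|\chi(u)-\chi(v)\|^2\le320r^2(1-X_{uv})$, and Equation \ref{Qbound} finishes the proof.
\end{proof}

Given numbers $\gamma_f\ge0$, define a vector $b(x)$ with two coordinates for each edge $f=(u,v)$ of $H$:
\begin{equation}\label{bdef}
b(x)=\bigl(b^1(x),b^2(x)\bigr),\qquad b^1_f(x)=\sqrt{h_f}\,(x_u-x_v),\qquad b^2_f(x)=\gamma_fx_u .
\end{equation}
This is the gradient of $H$ with some edges to ground added. We route $G$ in this grounded graph by gluing local routings, much as in the IMS localization formula for Schr\"odinger operators \cite{Simon}.

\begin{lemma}\label{routing}
For every $K\ge2$ one can find, in deterministic polynomial time, numbers $\gamma_f$ and a matrix $M$ such that:
\begin{enumerate}
\item $\nabla_Gx=Mb(x)$ for every $x$;
\item $\absnorm{M}\le\rho_K:=8\ln(4K+1)$;
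\item $\|b(x)\|^2\le\Lambda_K\,\En(x)$ for every $K$-sparse $x$, where $2\le\Lambda_K=O(\log^2K)$.
\end{enumerate}
If $K\ge n$, one can take $\gamma=0$ and $\Lambda_K=2$.
\end{lemma}

\begin{proof}
For $K\ge n$, apply Lemma \ref{localization} to $G$ and $H$. Otherwise take $\chi$ from Lemma \ref{partition} and put $\gamma_f=\sqrt{h_f}\,\|\chi(u)-\chi(v)\|$. Property 3 follows from Equation \ref{cheap} and $L_H\preceq2L_G$.

For each $i$, merge all vertices outside the support of $\chi_i$, in both $G$ and $H$. The resulting graphs satisfy the hypotheses of Lemma \ref{localization} and have at most $4K+1$ vertices. We get a matrix $M_i$ with $\absnorm{M_i}\le\rho_K/2$ and
\[
\nabla_G(\chi_ix)=M_i\nabla_H(\chi_ix)\quad\text{for all }x,
\]
where $\chi_ix$ is the entrywise product.

For an edge $e=(u,v)$ of $G$, let $m(e)=(\chi(u)+\chi(v))/2$. Since $\chi(u)$ and $\chi(v)$ are nonnegative unit vectors,
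\[
\langle m(e),\chi(u)\rangle=\langle m(e),\chi(v)\rangle=\|m(e)\|^2\ge1/2 .
\]
So the diagonal matrices $D_i$ with entries $m_i(e)/\|m(e)\|^2$ satisfy
\[
\nabla_Gx=\sum_iD_i\nabla_G(\chi_ix),\qquad\sum_iD_i^2\preceq2I .
\]

For an edge $f=(u,v)$ of $H$, we have
\[
\chi_i(u)x_u-\chi_i(v)x_v=\chi_i(v)(x_u-x_v)+(\chi_i(u)-\chi_i(v))x_u .
\]
Thus $\nabla_H(\chi_ix)=A_ib^1(x)+B_ib^2(x)$, where $A_i$ and $B_i$ are diagonal with entries $\chi_i(v)$ and $(\chi_i(u)-\chi_i(v))/\|\chi(u)-\chi(v)\|$. We read $0/0$ as $0$. Both $\sum_iA_i^2$ and $\sum_iB_i^2$ are at most $I$.

The matrix $M=\sum_iD_iM_i\,[\,A_i\;\;B_i\,]$ now has property 1. For nonnegative $y$ and $z=(z^1,z^2)$, Cauchy--Schwarz gives
\begin{align*}
y^T|M|z&\le\frac{\rho_K}2\Bigl(\sum_i\|D_iy\|^2\Bigr)^{1/2}\Bigl(\sum_i\bigl\|A_iz^1+|B_i|z^2\bigr\|^2\Bigr)^{1/2}\\
&\le\frac{\rho_K}2\cdot\sqrt2\,\|y\|\cdot\sqrt2\,\|z\|,
\end{align*}
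which is property 2.
\end{proof}

The treelike ordering enters in the last lemma. The vector $b(x)$ need not be sparse, because a queried vertex may be the head of many edges.

\begin{lemma}\label{sampler}
In polynomial time one can store $O(n\log n)$ words that support the following, for any stored numbers $\gamma_f$. Given a $k$-sparse $x$, time $O(k)$ suffices to compute a number $T$ with $\|b(x)\|^2\le T\le2\|b(x)\|^2$ and, if $T>0$, to set up a sampler. Each call to the sampler takes time $O(1)$. It returns coordinate $j$ with probability $b_j(x)^2/T$, and fails with the remaining probability.
\end{lemma}

\begin{proof}
For each vertex $v$, sort the edges with head $v$ by decreasing conductance. For each $s\in\{0,2,4,8,\dots\}$ smaller than their number, store the total conductance and an alias table for the suffix that omits the first $s$ edges.

Let $S$ be the support of $x$. We make a list of weighted items. First list both coordinates of each of the at most $dk$ edges with tail in $S$, giving coordinate $j$ weight $b_j(x)^2$. While doing so, count for each $v\in S$ the number $r_v$ of these edges with head $v$. Any other nonzero coordinate is $b^1_f(x)$ for an edge with head $v\in S$ and tail outside $S$, and its square is $h_fx_v^2$.

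For $v\in S$, let $s_v$ be the least element of $\{0,2,4,8,\dots\}$ with $s_v\ge2r_v$. Among the first $s_v$ edges with head $v$, list those with tail outside $S$, with weights $h_fx_v^2$. If a suffix remains, list it as one item, with weight $x_v^2$ times its total conductance. Since $s_v\le4r_v$, all this takes time $O(k)$. Let $T$ be the total weight, and build an alias table for the list.

When a suffix is drawn, draw an edge from its stored table, and fail if that edge has its tail in $S$. Each coordinate is then returned with the stated probability. A suffix at $v$ contains at most $r_v$ edges that cause failure. It is preceded by at least $s_v-r_v\ge r_v$ edges with tail outside $S$, each at least as heavy. So the total weight of failures is at most $\|b(x)\|^2$.
\end{proof}

For multipliers $g_e\in[0,1]$, write $\En_g(x)=\sum_eg_e(\nabla_Gx)_e^2$. For $k\ge1$, let
\[
\Gamma(k)=\min\{\log^4(k+1),\ \log^2n\}.
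\]

\begin{theorem}\label{unbiased}
Every weighted graph can be preprocessed in deterministic polynomial time into a structure of polynomial size with the following property. Given a $k$-sparse $x$ and constant-time access to multipliers $g_e\in[0,1]$, it spends time $O(k)$ and then produces independent copies of a random variable $Y$ in time $O(1)$ each, where
\[
\Ex Y=\En_g(x),\qquad\Ex Y^2\le O(\Gamma(k))\,\En(x)\,\En_g(x).
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{routing} with $K=n$, and with each $K\in\{2,4,16,256,\dots\}$, the repeated squares of $2$, for which $\log^2K\le\log n$. A query with $k\le n$ uses the smallest stored $K\ge k$. If this $K$ is less than $n$, then $K\le\max(2,k^2)$. If it is $n$, then $\log n=O(\log^2(k+1))$. Hence
\begin{equation}\label{scales}
\rho_K^2\Lambda_K=O(\Gamma(k))\ \text{ for the chosen }K,\qquad
\sum_{\text{stored }K}\rho_K^2\Lambda_K=O(\log^2n).
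\end{equation}

Fix $K$ and drop it from the notation. Let $\mathcal M=\left(\begin{smallmatrix}0&|M|\\|M|^T&0\end{smallmatrix}\right)$ and $(p,q)=(I-\mathcal M/(2\rho))^{-1}\one$. The Neumann series shows that $p$ and $q$ are positive, and by construction
\[
|M|q\le2\rho\,p,\qquad|M|^Tp\le2\rho\,q .
\]
For an edge $e$ of $G$ and a coordinate $j$ of $b$, define
\[
\pi_{ej}=\frac{|M_{ej}|\,p_e}{2\rho\,q_j},\qquad
\lambda_{ej}(x)=\operatorname{sign}(M_{ej})\,\frac{q_j}{p_e}\,(\nabla_Gx)_e .
\]
The two inequalities above and the identity $\nabla_Gx=Mb(x)$ give
\begin{equation}\label{three}
\begin{gathered}
\sum_e\pi_{ej}\le1,\qquad
\sum_j\pi_{ej}\lambda_{ej}(x)^2\le(\nabla_Gx)_e^2,\\
2\rho\sum_j\pi_{ej}\lambda_{ej}(x)\,b_j(x)=(\nabla_Gx)_e^2 .
\end{gathered}
\end{equation}

If the number $T$ of Lemma \ref{sampler} is zero, then $\En(x)=0$ and we set $Y=0$. Otherwise we use the standard estimator of an inner product from samples by squared entries (see, for example, \cite{Tang}). Draw $j$ with Lemma \ref{sampler}. Then draw $e$ with probability $\pi_{ej}/2$ from an alias table stored for $j$, failing with the remaining probability. If either draw fails, set $Y=0$. Otherwise set
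\[
Y=4\rho\,T\,g_e\,\frac{\lambda_{ej}(x)}{b_j(x)} .
\]
This reads at most four entries of $x$. By Equation \ref{three},
\begin{align*}
\Ex Y&=2\rho\sum_{e,j}\pi_{ej}\,g_e\,\lambda_{ej}(x)\,b_j(x)=\En_g(x),\\
\Ex Y^2&\le8\rho^2T\sum_{e,j}\pi_{ej}\,g_e^2\,\lambda_{ej}(x)^2\le16\rho^2\Lambda\,\En(x)\,\En_g(x).
\end{align*}
Equation \ref{scales} completes the proof.
\end{proof}

\begin{corollary}
With polynomial preprocessing and space, the energy of a $k$-sparse vector, $k\ge2$, can be estimated in time $O(k)$ with relative error $O(\log^2k/\sqrt k)$ and success probability $9/10$.
\end{corollary}

\begin{proof}
Take $g=\one$, average $k$ copies of $Y$, and apply Chebyshev's inequality.
\end{proof}

When $\epsilon$ is known in advance, the tables can themselves be sparsified.

\begin{theorem}\label{main}
Let $0<\epsilon\le1/2$. Every weighted graph can be preprocessed in deterministic polynomial time into $O(n\log^2n/\epsilon^2)$ words with the following property. Given any $k$-sparse $x$ and $0<\eta\le1/10$, a randomized query returns a value within a factor $1\pm\epsilon$ of $x^TL_Gx$, with probability at least $1-\eta$, in time
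\[
O\left(k+\frac{\Gamma(k)\log(1/\eta)}{\epsilon^2}\right).
\]
For $\eta=1/10$ this is $O(k+\epsilon^{-2}\log^4(1/\epsilon))$.
\end{theorem}

\begin{proof}
We keep the notation of the previous proof, with $g=\one$. For each stored $K$, consider the quadratic form
\[
\Phi(x,z)=\sum_{e,j}\pi_{ej}\bigl(\lambda_{ej}(x)+z_j\bigr)^2 .
\]
It has $O(n)$ variables, since $H$ has at most $dn$ edges. Apply Theorem \ref{bss} with $\delta=\epsilon/(4\rho\sqrt\Lambda)$. This gives weights $\widetilde\pi_{ej}\ge0$, of which $O(n\rho^2\Lambda/\epsilon^2)$ are nonzero, whose form $\widetilde\Phi$ satisfies $|\widetilde\Phi-\Phi|\le\delta\Phi$.

Setting $x=0$, and then setting $z=0$, shows that
\[
\sum_e\widetilde\pi_{ej}\le2,\qquad\sum_{e,j}\widetilde\pi_{ej}\lambda_{ej}(x)^2\le2\,\En(x).
\]
So we may run the same estimator with $\widetilde\pi$ in place of $\pi$, and its second moment is at most $32\rho^2\Lambda\,\En(x)^2$.

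The bilinear form of $\widetilde\Phi-\Phi$ at a pair $w,w'$ has absolute value at most $\delta\sqrt{\Phi(w)\Phi(w')}$. Take $w=(x,0)$ and $w'=(0,b(x))$. By Equation \ref{three}, the bias of the new estimator is
\[
2\rho\,\Bigl|\sum_{e,j}(\widetilde\pi_{ej}-\pi_{ej})\lambda_{ej}(x)\,b_j(x)\Bigr|
\le2\rho\,\delta\sqrt{\En(x)}\,\|b(x)\|\le\frac\epsilon2\,\En(x).
\]
By Chebyshev's inequality, the mean of $O(\Gamma(k)/\epsilon^2)$ copies is within $\epsilon\,\En(x)$ of $\En(x)$ with probability $9/10$. The median of $O(\log(1/\eta))$ such means fails with probability at most $\eta$. The setup of Lemma \ref{sampler} is done only once.

Each nonzero $\widetilde\pi_{ej}$ takes $O(1)$ words: the endpoints of $e$, the coefficient of $\lambda_{ej}$, and an entry of an alias table. The rest of the structure takes $O(n\log n)$ words. The space bound follows from Equation \ref{scales}.

For the last claim, if $k\le\epsilon^{-4}$ then $\Gamma(k)=O(\log^4(1/\epsilon))$. If $k>\epsilon^{-4}$, then $\Gamma(k)/\epsilon^2\le\sqrt k\log^4(k+1)=O(k)$.
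\end{proof}

\begin{remark}\label{slow}
If the preprocessing need not be polynomial, every $\log^4$ above can be replaced by $\log^2$. In Lemma \ref{partition}, let $\mathcal X$ instead consist of the matrices with unit diagonal that are finite sums $\sum_iz_iz_i^T$ with each $z_i$ being $K$-sparse. This set is compact and closed under $X\mapsto X(t)$, so its minimizer has $Q(x)\le x^TL_Hx$. The functions $\chi_i=|z_i|$ satisfy $\|\chi(u)-\chi(v)\|^2\le2(1-X_{uv})$. No rounding is needed, and $\Lambda_K=O(1)$. We then store $K=n$ and all repeated squares of $2$ below $n$.
\end{remark}

\section{Applications to Boundary Queries}

Applying Theorem \ref{main} to indicator vectors answers the question of the introduction.

\begin{corollary}
For $0<\epsilon\le1/2$, every weighted undirected graph has a data structure that:
\begin{itemize}
\item is built in polynomial time and occupies $O(n\log^2n/\epsilon^2)$ words, and
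\item estimates the boundary of any set $S$ within $1\pm\epsilon$, with probability $9/10$, in time $O(|S|+\epsilon^{-2}\log^4(1/\epsilon))$.
\end{itemize}
\end{corollary}

\begin{definition}
For $\beta\ge1$, a weighted directed graph is \textbf{$\beta$-balanced} if the weight entering any vertex set is at most $\beta$ times the weight leaving it.
\end{definition}

\begin{corollary}
With polynomial preprocessing and space, the weight leaving a set of $k$ vertices in a $\beta$-balanced graph can be estimated within $1\pm\epsilon$, with probability $9/10$, in time $O(k+\beta\,\Gamma(k)/\epsilon^2)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{unbiased} to the underlying undirected multigraph. Let $x$ be the indicator of the set, and let $g_e$ indicate whether the arc $e$ starts in the set. Then $\En_g(x)$ is the desired weight, and $\En(x)\le(1+\beta)\En_g(x)$. Chebyshev's inequality applies as before.
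\end{proof}

\begin{corollary}
For $0<\epsilon\le1/2$, with polynomial preprocessing and $O(n\log^2n/\epsilon^2)$ words, one can maintain a vector $x$ on a fixed graph so that changing one entry takes time $O(\log n)$. At any moment, $\En(x)$ can be estimated within $1\pm\epsilon$, with probability $9/10$, in time $O(\log^3n/\epsilon^2)$.
\end{corollary}

\begin{proof}
Use the tables of Theorem \ref{main} for $K=n$, where $\gamma=0$. Only the sampler must be replaced. For each vertex $v$, keep a balanced binary tree over the edges $f=(u,v)$ of $H$ with head $v$. Each node stores the sums of $h_f$, $h_fx_u$, and $h_fx_u^2$ below it. Together with $x_v$, these give the energy below the node in constant time. One more balanced tree, over the vertices, sums the energies at the roots.

Changing $x_u$ affects at most $d$ leaves of the edge trees and $d+1$ leaves of the vertex tree. Walking down the trees samples an edge of $H$ in proportion to its energy in time $O(\log n)$. A query needs $O(\log^2n/\epsilon^2)$ samples.
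\end{proof}

\section{Final Note}

The term $k$ cannot be avoided when the query is an unordered list. In a star with one very heavy edge, any estimate must find out whether the heavy leaf is on the list. We do not know whether the logarithms left by Remark \ref{slow} can be removed, and we have no unconditional lower bound of order $\epsilon^{-2}$. The following reduction, which borrows the aggregation step of Valiant \cite{Valiant}, shows what a smaller exponent would imply.

In \textbf{correlation detection} we store $N$ independent uniform points of $\{\pm1\}^{2\ell}$. A query is either a fresh uniform point, or a stored point with each coordinate flipped independently with probability $(1-\theta)/2$. The task is to tell which, with probability $2/3$ in each case.

\begin{lemma}
Let $0<\alpha\le1$. Suppose that structures of size polynomial in $n$ and $1/\epsilon$ can estimate boundaries within $1\pm\epsilon$, with probability $9/10$, in time $O(k+\epsilon^{-2+\alpha})$. Then for large $N$, $1/N\le\theta\le1$, and $\ell=\lceil20\sqrt N/\theta^2\rceil$, correlation detection has a structure of polynomial size with query time $O\bigl((\theta^{-4}N\log N)^{1-\alpha/2}\bigr)$.
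\end{lemma}

\begin{proof}
Split the stored points into halves $(y_i,z_i)$ and the query into halves $(y,z)$. Let $A=\sum_iy_iz_i^T$. The statistic $y^TAz=\sum_i\langle y,y_i\rangle\langle z,z_i\rangle$ has mean $0$ for a fresh query and mean $\theta^2\ell^2$ otherwise. Its terms are uncorrelated, so its variance is at most
\[
N\ell^2+2\theta^2\ell^3\le\bigl(1/400+o(1)\bigr)\,\theta^4\ell^4 .
\]
It therefore lies within $\theta^2\ell^2/4$ of its mean with probability at least $0.95$.

By Hoeffding's inequality, with probability $1-o(1)$ all entries of $A$ are smaller than $W=10\sqrt{N\ln N}$ in absolute value. Store the complete bipartite graph on the $2\ell$ coordinates with conductances $W+A_{uv}$, along with its total weight. The set of coordinates where the query is $+1$ has boundary
\[
\frac12\sum_{u,v}(W+A_{uv})\bigl(1-y(u)z(v)\bigr)\le2W\ell^2 .
\]
Take $\epsilon=\theta^2/(20W)$. An estimate of this boundary, with the coordinate sums of $y$ and $z$, gives $y^TAz$ within $4\epsilon W\ell^2=\theta^2\ell^2/5$. Comparing the result with $\theta^2\ell^2/2$ solves the problem. Since $\ell=O(1/\epsilon)$, the time is $O(\epsilon^{-2+\alpha})$.
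\end{proof}

For $\theta=N^{-\alpha/16}$ the query time would be $O(N^{1-\alpha/5})$. Fast matrix multiplication gives polynomial savings at small correlation when queries come in large batches \cite{Valiant}. For single queries in any fixed polynomial space, the exponent of the best hashing methods \cite{ALRW} tends to $1$ as $\theta\to0$, and we know of no method that does better.

\begin{thebibliography}{ALRW17}

\bibitem[ACK$^+$16]{ACKQWZ} A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang. On sketching quadratic forms. In \emph{ITCS}, 2016.

\bibitem[ALRW17]{ALRW} A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In \emph{SODA}, 2017.

\bibitem[BSS12]{BSS} J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41(6), 2012.

\bibitem[CCPP18]{CCPP} T. Chu, M. B. Cohen, J. W. Pachocki, and R. Peng. Constant arboricity spectral sparsifiers. arXiv:1808.05662, 2018.

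\bibitem[EJ26]{EJ} E. Ezeunala and H. Jiang. Kadison--Singer in deterministic polynomial time. arXiv:2609.17266, 2026.

\bibitem[GLS88]{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[GNS26]{GNS} O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

\bibitem[JLS86]{JLS} W. B. Johnson, J. Lindenstrauss, and G. Schechtman. Extensions of Lipschitz maps into Banach spaces. \emph{Israel J. Math.}, 54, 1986.

\bibitem[JS18]{JS} A. Jambulapati and A. Sidford. Efficient $\widetilde O(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. In \emph{SODA}, 2018.

\bibitem[RST10]{RST} P. Raghavendra, D. Steurer, and P. Tetali. Approximations for the isoperimetric and spectral profile of graphs and related parameters. In \emph{STOC}, 2010.

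\bibitem[Sim83]{Simon} B. Simon. Semiclassical analysis of low lying eigenvalues, I. \emph{Ann. Inst. H. Poincar\'e A}, 38, 1983.

\bibitem[SRS18]{SRS} A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In \emph{SODA}, 2018. arXiv:1708.01632.

\bibitem[ST11]{ST} D. A. Spielman and S.-H. Teng. Spectral sparsification of graphs. \emph{SIAM J. Comput.}, 40(4), 2011.

\bibitem[Tan19]{Tang} E. Tang. A quantum-inspired classical algorithm for recommendation systems. In \emph{STOC}, 2019.

\bibitem[Val15]{Valiant} G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM}, 62(2), 2015.

\bibitem[Vos91]{Vose} M. D. Vose. A linear algorithm for generating random numbers with a given distribution. \emph{IEEE Trans. Software Eng.}, 17(9), 1991.

\end{thebibliography}

\end{document}
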